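\documentclass[final]{siamltex}
\usepackage{amsfonts, amsmath, amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Exact Random Input Sampling for Complex Models with an Unknown Probing Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a deterministic model can be given a prescribed density by reweighting its random input. The weight is the prescribed density divided by a probing term, the output density under a reference input. For a black box model the probing term is unknown, and replacing it by an estimate makes the output law inexact. We show that the reweighted input can be sampled exactly from model evaluations alone. If the probing term is known to lie in a convex class, this is possible if and only if the class has a semicontinuity property. For $s$-H\"older probing terms that are bounded below on a cube in $\R^m$ we also determine the cost. The number of evaluations of an exact sampler can have a bounded moment of order $\gamma$ if and only if $\gamma<s/(2s+m)$. With a budget of $N$ evaluations the minimax total variation error of a sample is of order $N^{-s/m}$, polynomially smaller than the error of density estimation. The lower bounds hold for adaptive algorithms, including Markov chain methods. We apply the results to a discretized stochastic differential equation with a prescribed terminal density.
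\end{abstract}

\begin{keywords}
Models with Random Input, Stochastic Inverse Problems, Exact Sampling, Bernoulli Factories, Minimax Rates
\end{keywords}

\begin{AMS}
65C05, 65C20, 62G07, 62L12
\end{AMS}

\section{Introduction}
Rejection sampling, importance sampling and the Metropolis-Hastings algorithm all work by evaluating ratios of densities. Some distributions, however, are specified only through their effect on a model. Let $h:\R^n\to\R^m$ be a map that we can evaluate, and suppose we want a random input $X$ for which $Y=h(X)$ has a desired density $g$. Mahmutoglu, Erdogan and Demir \cite{MED} draw $U$ from the uniform law $\mu$ on a box and introduce the density $f$ of $Q=h(U)$ as a \emph{probing term}. Their main theorem states that the input law
\begin{equation}\label{eq:pi}
\pi_h(\mathrm{d}x)=\frac{g(h(x))}{f(h(x))}\,\mu(\mathrm{d}x)
\end{equation}
produces the desired output. (They write $f_{\mathbf{Y}d}$ for $g$ and $f_{\mathbf Q}$ for $f$.) The same formula appears as Jeffrey's rule \cite{DZ}, in Bayesian melding \cite{PR}, as the reference ratio method \cite{Ham} and in data-consistent inversion \cite{BJW1}.

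To turn (\ref{eq:pi}) into a sampler one needs $f$, which a black box does not reveal. The remedy suggested in \cite{MED} is density estimation. Butler, Jakeman and Wildey \cite{BJW2} bound the resulting error by that of a kernel estimator, which is of order $(\log N/N)^{s/(2s+m)}$ for $N$ evaluations and a density with $s$ derivatives. Recent work extends the formula to several constraints \cite{JBW} and continues to implement it with estimated densities \cite{Cop}.

Methods that select one of the evaluated inputs have been analyzed in two other settings. Block and Polyanskiy \cite{BP} obtain nearly optimal bounds when the ratio $g/f$ is known. Jiang, Austern, Dobriban and Klusowski \cite{JADK} allow an unknown $f$ and give exact samplers with optimality guarantees, but their outputs take finitely many values. Their sampler draws the desired output and waits for the model to produce it, which never happens for a continuous output. Bernoulli factories \cite{KO,NP,Hub,LKPR} remove unknown factors from acceptance probabilities, as in \cite{KV}, if a coin for the unknown factor is available. Here that factor is the value of a density at a point. It has no unbiased estimator of fixed sample size \cite{Ros}. Unbiased estimators of random sample size exist \cite{Ryc}, but sampling calls for nonnegative estimators of the reciprocal, and nonnegativity is a serious restriction \cite{JT}. This leaves the question: when can (\ref{eq:pi}) be sampled without knowing $f$, and at what cost?

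We give three answers. Theorem \ref{thm:main} characterizes the convex classes of probing terms on which exact sampling is possible. It needs no bounded domain and no bound on $g/f$, and knowledge of $f$ is the special case of a class with one element. Theorem \ref{thm:budget} shows that on H\"older classes the minimax error of a sample after $N$ evaluations is of order $N^{-s/m}$. Theorem \ref{thm:exact} determines which moments the cost of an exact sampler can have. We first fix the model of computation and collect known tools, and then look at a small example. The three theorems follow, and we close with an application to stochastic differential equations.

\section{Background}
Throughout, $\mu$ is an atomless Borel probability measure on $\R^n$ from which we can draw. Densities on $\R^m$ are taken with respect to a $\sigma$-finite Borel measure $\lambda$, and $\nu=g\lambda$ is the desired output law. A density $f$ is \emph{admissible} if $f>0$ $\nu$-almost everywhere. We write $\mathcal M(f)$ for the set of Borel maps $h$ such that $h(U)$ has density $f$ when $U\sim\mu$. For admissible $f$ and $h\in\mathcal M(f)$, the theorem of \cite{MED} is the identity $\pi_h(h^{-1}(A))=\int_A(g/f)f\dd\lambda=\nu(A)$. Without admissibility no input law with a $\mu$-density produces $\nu$.

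\begin{definition}
A \emph{sampler} is a measurable randomized procedure that evaluates $h$ at distinct, adaptively chosen points $x_1,x_2,\dots$ and observes the answers $Q_i=h(x_i)$. If it stops after $T$ evaluations, it returns $X=x_I$ for some $I\le T$, and we put $Y=Q_I$. It is a \emph{probing sampler} if the $x_i$ are independent draws from $\mu$, called \emph{probes}, and its decisions use only the answers and independent auxiliary randomness.
\end{definition}

Requiring $X$ to be an evaluated point costs at most one evaluation. We count evaluations of $h$ only, and write $\PP_h$ for the law of the run.

\begin{definition}
A sampler is \emph{exact} on a class $\mathcal C$ of densities if it stops almost surely and $Y\sim\nu$, for all $f\in\mathcal C$ and $h\in\mathcal M(f)$. It is \emph{tight} on $\mathcal C$ if $\sup_{h\in\mathcal M(f)}\PP_h(T>N)\to0$ as $N\to\infty$, for each $f\in\mathcal C$.
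\end{definition}

Tightness asks for no uniformity in $f$. An exact probing sampler is always tight, since the law of its cost depends on $h$ only through $f$.

Let $\PP_f$ denote the \emph{ideal run}, in which the answers are independent with density $f$ whatever points are chosen. A standard scrambling argument reduces lower bounds to this case.

\begin{lemma}\label{lem:ideal}
Fix a sampler, a density $f$ and an integer $N$. The law under $\PP_f$ of the auxiliary randomness and the first $\min(T,N)$ answers is a limit in total variation of mixtures of the corresponding laws under $\PP_h$, $h\in\mathcal M(f)$. In particular, a sampler that is exact on $\mathcal C$ satisfies
\begin{equation}\label{eq:sub}
\PP_f(T<\infty,\ Y\in A)\le\nu(A)\qquad\text{for all } f\in\mathcal C \text{ and all Borel } A.
\end{equation}
\end{lemma}
\begin{proof}
Take a Borel bijection $\iota:\R^n\to[0,1)$ carrying $\mu$ to Lebesgue measure \cite[Theorem 17.41]{Kec}, and a Borel map $H:[0,1)\to\R^m$ carrying Lebesgue measure to $f\lambda$. For independent uniform $\xi_0,\dots,\xi_{J-1}\in[0,1)$ put
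\[
h_J(x)=H\big((J\iota(x)+\xi_{\lfloor J\iota(x)\rfloor})\bmod 1\big).
\]
Every realization of $h_J$ lies in $\mathcal M(f)$. An evaluation with a new value of $\lfloor J\iota(x)\rfloor$ gives an answer with density $f$, independent of the past. So the run on $h_J$ can be coupled with the ideal run for $N$ evaluations, except when two of the first $N$ points of the ideal run satisfy $|\iota(x_i)-\iota(x_j)|<1/J$. These points are distinct, so the probability of the exception tends to zero as $J\to\infty$. For (\ref{eq:sub}), apply this to $\{T\le N,\ Y\in A\}$ and let $N\to\infty$.
\end{proof}

The next lemma is the extra head rule of Liggett \cite{Lig} and Holroyd and Peres \cite{HP}, in the form for general masses that underlies the balancing allocations of \cite{LMT}. We include a proof for completeness.

\begin{lemma}\label{lem:head}
Let $(U_i,W_i)$ be i.i.d.\ with $W_i\ge0$ and $\E W_i=1$, and let $V$ be independent and uniform on $(0,1)$. Put $S_k=\sum_{i\le k}(W_i-1)$ and $I=\inf\{k\ge1:S_k+V\ge0\}$. Then $I<\infty$ almost surely and $\PP(U_I\in B)=\E[W_11_B(U_1)]$ for measurable $B$.
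\end{lemma}
\begin{proof}
Let $\underline S_0=S_1+1=W_1$ and $\underline S_k=\min(\underline S_{k-1},S_k)$. Reversing the order of the first $k$ pairs turns $\{I=k,\ U_k\in B\}$ into the event that $U_1\in B$, $S_k+V\ge0$ and $S_k+V<S_j$ for $1\le j<k$. Given the pairs, $S_k+V$ is uniform on $(S_k,S_k+1)$, and $\underline S_{k-1}\le S_k+1$. Hence
\[
\PP(I=k,\ U_k\in B)=\E\big[1_B(U_1)(\underline S_{k-1}-S_k^+)^+\big]=\E\big[1_B(U_1)(\underline S_{k-1}^+-\underline S_k^+)\big].
\]
A random walk with mean zero is recurrent, so $\underline S_k^+\downarrow0$ almost surely. The sum over $k$ therefore equals $\E[W_11_B(U_1)]$, which is $1$ when $B$ is the whole space.
\end{proof}

A \emph{$p$-coin} is a source of independent tosses with heads probability $p$. A function of the unknown probabilities of some coins is \emph{estimable} if it is the mean of a nonnegative variable computed from almost surely finitely many tosses. Countable sums of estimable functions are estimable: choose the $j$th term with probability $2^{-j}$ and multiply its estimator by $2^j$. The following argument is that of Keane and O'Brien \cite{KO}.

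\begin{lemma}\label{lem:bern}
Every continuous function $\Psi:[0,1]^k\to(0,\infty)$ is estimable.
\end{lemma}
\begin{proof}
Let $\Psi^{(1)}=\Psi$. Choose a Bernstein polynomial $B_j$ of $\Psi^{(j)}$ with uniform error at most $\frac12\min\Psi^{(j)}$, and put $\Psi^{(j+1)}=\Psi^{(j)}-B_j/2$. Then $\frac14\Psi^{(j)}\le\Psi^{(j+1)}\le\frac34\Psi^{(j)}$, so $\Psi=\sum_jB_j/2$. Each $B_j$ is the mean of $\Psi^{(j)}$ at the empirical frequencies of finitely many tosses.
\end{proof}

Finally we quote two results on the cost of Bernoulli factories.

\begin{theorem}\label{thm:fact}
{\rm(i) \cite[Theorem 2 and Proposition 21]{NP}.} Let $\psi$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. For unknown $p$ in this interval, a $\psi(p)$-coin can be simulated from a $p$-coin so that the number of tosses has exponential tails, uniformly in $p$.

{\rm(ii) \cite[Theorem 1]{Hub}.} Let $q>1$ and $\epsilon\in(0,1)$. For unknown $p$ with $qp\le1-\epsilon$, a $qp$-coin can be simulated from a $p$-coin with at most $9.5\,q/\epsilon$ tosses in expectation.
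\end{theorem}

\section{An Illustrative Example}\label{sec:ex}
In the three-state example of \cite{MED}, one input is sent to an output of desired probability $0.9$, and two inputs are sent to an output of desired probability $0.1$. The waiting rule of \cite{JADK} handles this without the probing term. Draw the desired output, probe uniformly until it appears, and return the last probe. The result has law $(0.9,0.05,0.05)$, which is (\ref{eq:pi}).

Now let $\nu$ be uniform on $[0,1]$. We can imitate the rule by cutting the interval into $K$ equal cells, drawing a cell uniformly and waiting for an answer in it. Suppose $f(y)=\frac12+y$. On the cell with midpoint $y_k$ the output has density $f(y)/f(y_k)$, so
\[
\tv(\mathrm{law}(Y),\nu)=\frac1{8K^2}\sum_{k=1}^K\frac1{f(y_k)}\sim\frac{\log3}{8K},\qquad
\E T=\sum_{k=1}^K\frac1{f(y_k)}\sim K\log3 .
\]
The error is inversely proportional to the mean cost, although estimating a Lipschitz density from $N$ samples has error of order $N^{-1/3}$. Sampling may thus be easier than estimation. Still, no value of $K$ makes this rule exact.

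There is also an obstruction common to all rules. Enumerate the dyadic subintervals of $[0,1]$ by decreasing length. Let $\varphi_k$ be a smooth unimodal function with values in $[0,1]$ that equals $1$ on the $k$th interval and vanishes outside the concentric interval three times as long. For $0<\eta\le1$, the densities
\begin{equation}\label{eq:spike}
f_k=1+\frac\eta2\Big(\varphi_k-\int_0^1\varphi_k\Big)
\end{equation}
on $[0,1]$ converge to $1$ in $L^1$, while $\limsup_kf_k=1+\eta/2$ everywhere. A bounded number of probes cannot tell $f_k$ from $1$ when $k$ is large, so the spike should pass into the output. The next section shows that on a convex class this is the only obstruction.

\section{Exact Sampling with an Unknown Probing Term}
We regard a class of densities as a subset of $L^1(\lambda)$. The sampler may depend on the class and on $g$, but not on $f$.

\begin{theorem}\label{thm:main}
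For a nonempty convex class $\mathcal C$ of admissible densities the following are equivalent.
\begin{itemize}
\item[\rm(a)] Whenever $f,f_1,f_2,\ldots\in\mathcal C$ and $\|f_k-f\|_1\to0$, we have $\limsup_kf_k\le f$ $\nu$-almost everywhere.
\item[\rm(b)] There is a probing sampler that stops almost surely and returns $X\sim\pi_h$, for all $f\in\mathcal C$ and $h\in\mathcal M(f)$.
\item[\rm(c)] There is a sampler that is exact and tight on $\mathcal C$.
\end{itemize}
\end{theorem}
\begin{proof}
We have already seen that (b) implies (c).

Assume (c). For $f\in\mathcal C$ put
\[
u_N(y,f)=\sum_{i=1}^N\PP_f(T\le N,\ I=i\mid Q_i=y),
\]
where the conditioning means that the $i$th answer is set to $y$. Then $\PP_f(T\le N,\ Y\in A)=\int_Au_N(\cdot,f)f\dd\lambda$. By (\ref{eq:sub}), $u_N(\cdot,f)f\le g$ almost everywhere. By tightness and Lemma \ref{lem:ideal}, $\PP_f(T<\infty)=1$, so $u_N(\cdot,f)f\uparrow g$ almost everywhere. Now let $f_k\to f$ as in (a). Coupling the other answers gives $|u_N(y,f_k)-u_N(y,f)|\le N^2\|f_k-f\|_1$ for every $y$. Therefore, for $\nu$-almost every $y$ and all $N$ so large that $u_N(y,f)>0$,
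\[
\limsup_kf_k(y)\le\lim_k\frac{g(y)}{u_N(y,f_k)}=\frac{g(y)}{u_N(y,f)}.
\]
The right side tends to $f(y)$ as $N\to\infty$, which proves (a).

Assume (a). We prove (b) by constructing a nonnegative unbiased estimator of $1/f(y)$.

\emph{Step 1: a canonical version of $f$.} The space $L^1(\lambda)$ is separable. Choose a countable dense subset of $\mathcal C$ and fix finite nonnegative Borel versions of its members. Let $e_1,e_2,\ldots\in\mathcal C$ list their finite pointwise convex combinations with rational coefficients. For $f\in\mathcal C$ and every $y$ define
\[
f^*(y)=\lim_{k\to\infty}\ \sup\{e_i(y):\|e_i-f\|_1<1/k\}.
\]
We claim that $f^*=f$ $\nu$-almost everywhere. Some sequence of the $e_i$ converges to $f$ both in $L^1$ and almost everywhere, so $f^*\ge f$ almost everywhere. For the converse fix $\eta>0$ and let $A=\{f^*>f+\eta\}$. For each $k$, the sets $\{e_i>f+\eta\}$ with $\|e_i-f\|_1<1/k$ cover $A$, and a finite nonempty family of them covers $A$ up to $\nu$-measure $2^{-k}$. List the functions of these families one family after another. The resulting sequence tends to $f$ in $L^1$. By the Borel-Cantelli lemma its upper limit is at least $f+\eta$ at $\nu$-almost every point of $A$. So (a) gives $\nu(A)=0$, and the claim follows.

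Put $M(y)=1+\sup_ie_i(y)$. For rational $t\in(0,1)$ the function $(1-t)e_1+te_i$ is in the list and is within $2t$ of $e_1$. Thus $M(y)=\infty$ forces $e_1^*(y)=\infty$, and the claim shows that $M<\infty$ $\nu$-almost everywhere.

\emph{Step 2: linear upper bounds.} For $y$ with $M(y)<\infty$ let
\[
\Phi(y)=\Big\{\phi\in L^\infty(\lambda):\int\phi e_i\dd\lambda\ge\frac{e_i(y)}{M(y)}\text{ for all }i\Big\}.
\]
We show that, for every $f\in\mathcal C$,
\begin{equation}\label{eq:dual}
\inf_{\phi\in\Phi(y)}\int\phi f\dd\lambda=\frac{f^*(y)}{M(y)}.
\end{equation}
The inequality $\ge$ follows by taking a sequence of the $e_i$ that tends to $f$ in $L^1$ and to $f^*(y)$ at $y$. Conversely let $v>f^*(y)/M(y)$. Let $\mathcal E$ be the closure in $L^1(\lambda)\times\R$ of $\{(e_i,u):i\ge1,\ u\le e_i(y)/M(y)\}$. This set is convex, and it does not contain $(f,v)$. The Hahn-Banach theorem gives $\psi\in L^\infty(\lambda)$ and $\tau\in\R$ with
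\[
\int\psi f\dd\lambda+\tau v>S:=\sup_{(e,u)\in\mathcal E}\Big(\int\psi e\dd\lambda+\tau u\Big).
\]
Here $\tau\ge0$ because $u$ is unbounded below, and $\tau\ne0$ because $f$ is in the closure of the $e_i$. Normalize so that $\tau=1$. Since $f$ and the $e_i$ integrate to one, $\phi=S-\psi$ belongs to $\Phi(y)$ and satisfies $\int\phi f\dd\lambda<v$. This proves (\ref{eq:dual}).

\emph{Step 3: a countable measurable family.} For an integer $b\ge1$, the closed ball $\mathcal B_b$ of radius $b$ in $L^\infty(\lambda)$ is compact and metrizable in the weak$^*$ topology. Assign to $t\in[0,1]^{\mathbb N}$ the set of $\phi\in\mathcal B_b$ with $\int\phi e_i\dd\lambda\ge t_i$ for all $i$. It contains the constant $1$. The graph of this correspondence is compact, so the set of $t$ whose value meets a given closed set is closed. A correspondence into a Polish space that has nonempty closed values and this measurability property admits countably many Borel selections that are dense in every value (Castaing's theorem, \cite[Corollary 18.14]{AB}).

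Substitute $t_i=e_i(y)/M(y)$ and collect the selections for all $b$. We obtain $\phi_k(y,\cdot)\in\Phi(y)$, $k\ge1$, bounded by constants $b_k$ and weak$^*$ measurable in $y$, such that the infimum in (\ref{eq:dual}) may be restricted to them. To get versions that are jointly Borel in $(y,z)$, average $\phi_k(y,\cdot)$ over the dyadic cubes containing $z$ with respect to a finite measure equivalent to $\lambda$, using $0$ on null cubes, and take the upper limit. By martingale convergence this changes each $\phi_k(y,\cdot)$ only on a null set. Thus, if $Q$ has density $f\in\mathcal C$,
\begin{equation}\label{eq:inf}
\frac{f^*(y)}{M(y)}=\inf_k\theta_k,\qquad\theta_k=\E\,\phi_k(y,Q).
\end{equation}
The functions $M$ and $\phi_k$ do not depend on $f$.

\emph{Step 4: the sampler.} One probe and an auxiliary uniform variable give a toss of a $\frac12(1+\theta_k/b_k)$-coin. Put
\[
\Psi_0=0,\qquad\Psi_k=\Big(\frac1k+\min_{i\le k}\theta_i^+\Big)^{-1}.
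\]
As a function of the first $k$ coin probabilities, $\Psi_k-\Psi_{k-1}$ is continuous and strictly positive on $[0,1]^k$. By Lemma \ref{lem:bern} the sum of these differences is estimable, and by (\ref{eq:inf}) it equals $M(y)/f^*(y)$. Let $\widehat\Psi(y)$ be the resulting estimator.

Draw a probe $U$ and let $y=h(U)$. If $g(y)=0$ or $M(y)=\infty$, put $W=0$. Otherwise use fresh probes to compute $W=g(y)\widehat\Psi(y)/M(y)$. A $\nu$-null subset of $\{g>0\}$ is $\lambda$-null, so Step 1 gives
\begin{equation}\label{eq:W}
\E[W\mid U]=\frac{g(h(U))}{f(h(U))}\quad\text{almost surely.}
\end{equation}
Admissibility gives $\E W=1$. Apply Lemma \ref{lem:head} to independent copies of $(U,W)$. It uses almost surely finitely many probes, and by (\ref{eq:W}) the selected point has law $\pi_h$.
\end{proof}

The implication from (c) to (a) did not use convexity. The theorem also shows that sampling the particular law $\pi_h$ is possible whenever the output law can be matched by any tight sampler. Moreover, by (\ref{eq:W}) the variable $W$ can replace $g/f$ in the Markov chain of \cite{MED}, as in the pseudo-marginal method \cite{AR}. Condition (a) is usually easy to check.

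\begin{corollary}\label{cor:ex}
A probing sampler returns $X\sim\pi_h$ on the class of all admissible densities in each of the following cases.
\begin{itemize}
\item[\rm(i)] $\lambda$ is counting measure on a countable set.
\item[\rm(ii)] $\lambda$ is Lebesgue measure, and the densities have a given modulus of continuity on a given open set of full $\nu$-measure.
\item[\rm(iii)] $\lambda$ is Lebesgue measure on $\R$, and the densities are unimodal with a given mode.
\end{itemize}
On the other hand, let $\nu$ be uniform on $[0,1]$ and let $0<\eta\le1$. No sampler is exact and tight on the class of all $C^\infty$ densities on $[0,1]$ with $\int_0^1|f'|\le\eta$.
\end{corollary}
\begin{proof}
The first three classes are convex. Within them, $L^1$ convergence implies convergence at every point of the countable set, at every point of the open set, and at every continuity point of the limit other than the mode, respectively. The last class contains the sequence (\ref{eq:spike}), which violates (a).
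\end{proof}

Case (i) is what the waiting rule already achieves. In case (iii) the densities may be unbounded and may jump at unknown places.

\section{The Cost of Probing}
The proof of Theorem \ref{thm:main} gives no bound on $T$. Under a smoothness assumption we now construct explicit samplers and prove lower bounds for their cost.

Let $\lambda$ be Lebesgue measure and $D=[0,1]^m$. Assume that $g$ vanishes outside $D$ and that $g\le G$. No smoothness of $g$ is needed. For $s>0$, let $\|f\|_{C^s}$ be the largest of the suprema on $D$ of the absolute partial derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants on $D$, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Fix $0<c<1<L$ and put
\[
\mathcal H=\{\text{densities } f \text{ on }\R^m:\ \|f\|_{C^s}\le L,\ \min\nolimits_Df\ge c\},\qquad\beta=\frac{s}{2s+m}.
\]
We call $f\in\mathcal H$ \emph{interior} if both inequalities are strict, as they are for the uniform density on $D$. Fix an integer $r\ge s$. The letter $C$, with or without an index, denotes positive constants depending only on $m,s,r,c,L,G$, and on $f_0$ when an interior density $f_0$ has been fixed.

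Our first step is a coin that carries accurate information on $f(y)$. It applies Richardson extrapolation, used for kernel estimators in \cite{SS}, to the probability that a small cube receives no answer.

\begin{lemma}\label{lem:void}
There is $\Gamma\ge1$, depending only on $r$, with the following property. For $y\in D$ and an integer $\ell\ge1$, at most $(r\ell)^m$ probes give a toss of a $p_\ell(y)$-coin, where for all $f\in\mathcal H$
\[
|p_\ell(y)-p(y)|\le C_0\ell^{-s},\qquad p(y)=\frac12+\frac{e^{-f(y)}}{4\Gamma}.
\]
\end{lemma}
\begin{proof}
For $0\le\delta\le1$ the cube $y+\delta(D-y)$ lies in $D$. An answer falls in it with probability $\delta^mb(\delta)$, where
\[
b(\delta)=\int_Df(y+\delta(z-y))\dd z.
\]
We have $c\le b\le L$ and $b(0)=f(y)$, and the $C^s$ norm of $b$ on $[0,1]$ is at most $C$. Put $F(\delta)=(1-\delta^mb(\delta))^{\delta^{-m}}$. For an integer $k\ge1$, $F(1/k)$ is the probability that none of $k^m$ answers falls in $y+(D-y)/k$. On $0\le\delta\le(2L)^{-1/m}$ we can write
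\[
F(\delta)=\exp\Big(-\sum_{j\ge1}\delta^{m(j-1)}b(\delta)^j/j\Big).
\]
This is a fixed smooth function of $(\delta,b(\delta))$, so its $C^s$ norm on this interval is at most $C$. By Taylor's theorem $|F(\delta)-P(\delta)|\le C\delta^s$ there, for a polynomial $P$ of degree less than $r$ with $P(0)=e^{-f(y)}$.

Let $\gamma_1,\dots,\gamma_r$ be the Lagrange weights that recover the value at $0$ of any polynomial of degree less than $r$ from its values at $1,1/2,\dots,1/r$. Then $\sum_i\gamma_iP(1/(i\ell))=P(0)$, and hence
\[
\Big|\sum_{i=1}^r\gamma_iF\Big(\frac1{i\ell}\Big)-e^{-f(y)}\Big|\le C\ell^{-s}.
\]
For $\ell^m<2L$ this bound holds as well, because $0\le F\le1$. Put $\Gamma=\sum_i|\gamma_i|\ge1$. Choose $i$ with probability $|\gamma_i|/\Gamma$ and draw $(i\ell)^m$ probes. Let $\chi$ indicate that no answer falls in $y+(D-y)/(i\ell)$. Declare heads with probability $\frac12+\frac14\mathrm{sgn}(\gamma_i)\chi$.
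\end{proof}

A coin without the bias would suffice for rejection sampling.

\begin{lemma}\label{lem:rej}
Let $0<\alpha\le1/4$ be known, and suppose a $(\frac12+\alpha e^{-f(y)})$-coin is available for every $y\in D$. Then a procedure returns $X\sim\pi_h$ after $R$ steps, each a probe or a toss. Every moment of $R$ is bounded uniformly over $f\in\mathcal H$ and $h\in\mathcal M(f)$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:fact}(i) to $\psi(p)=-c/\big(2\log((p-\frac12)/\alpha)\big)$ on the interval $[\frac12+\alpha e^{-L},\frac12+\alpha e^{-c}]$. This gives a $c/(2f(y))$-coin. In each round draw a probe $U$ and put $y=h(U)$. With probability $g(y)/G$ toss the new coin, and return $U$ on heads. A round returns a point of a set $B$ with probability $\frac{c}{2G}\pi_h(B)$, so $X\sim\pi_h$. The number $R_i$ of steps in round $i$ has uniformly exponential tails and is independent of the event that the round takes place. For $k\ge1$, Minkowski's inequality gives $\|R\|_k\le\|R_1\|_k\sum_{i\ge0}(1-\frac c{2G})^{i/k}$.
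\end{proof}

The lower bounds use a quantitative form of the spikes of Section \ref{sec:ex}. For an integer $\ell\ge1$, partition $D$ into $K=\ell^m$ cubes $D_k$ of side $1/\ell$ with lower corners $z_k$. Fix a smooth $\varphi:\R^m\to[0,1]$ that equals $1$ on $D$ and vanishes outside $[-1,2]^m$. Put
\[
\varphi_k(y)=\varphi(\ell(y-z_k))1_D(y),\qquad\rho=3^mL/K .
\]

\begin{lemma}\label{lem:tilt}
Let $f_0$ be interior. There is $a_0\in(0,1]$ such that, for every $\ell$ and with $a=a_0\ell^{-s}$, the densities
\[
f_\theta\propto f_0\exp\Big(a\sum_k\theta_k\varphi_k\Big),\qquad\theta\in\{0,1\}^K,
\]
belong to $\mathcal H$. Suppose $\theta_k=0$, and let $\theta^k$ be $\theta$ with its $k$th entry changed to $1$. Then $\bar\varphi_k:=\int\varphi_kf_\theta\le\rho$, and the log-likelihood ratio $Z_k(t)$ of $f_{\theta^k}$ to $f_\theta$ for the answers $Q_1,\dots,Q_t$ satisfies
\begin{equation}\label{eq:llr}
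Z_k(t)\ge a\sum_{i\le t}(\varphi_k(Q_i)-\bar\varphi_k)-a^2\rho t .
\end{equation}
In particular $Z_k(t)\ge a/2$ if $t\le1/(4\rho)$ and one of $Q_1,\dots,Q_t$ lies in $D_k$.
\end{lemma}
\begin{proof}
The supports of the $\varphi_k$ have bounded overlap. So the derivatives of $\sum_k\theta_k\varphi_k$ of order $j\le\lceil s\rceil$ are at most $C\ell^j$ on $D$, and $\|a\sum_k\theta_k\varphi_k\|_{C^s}\le Ca_0$. The normalizing constant lies in $[1,e^{Ca_0}]$. Hence $\|f_\theta-f_0\|_{C^s}\le Ca_0$, and a small $a_0$ gives $f_\theta\in\mathcal H$. As $f_\theta\le L$ on $D$, we have $\bar\varphi_k\le\rho$.

Next, $f_{\theta^k}=f_\theta\exp(a\varphi_k-\Lambda)$, where by convexity
\[
\Lambda=\log\int e^{a\varphi_k}f_\theta\le(e^a-1)\bar\varphi_k\le a\bar\varphi_k+a^2\rho.
\]
This is (\ref{eq:llr}). If an answer lies in $D_k$, the right side of (\ref{eq:llr}) is at least $a-2a\rho t$.
\end{proof}

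We first settle the case of a fixed budget. Since $\tv(\mathrm{law}(Y),\nu)\le\tv(\mathrm{law}(X),\pi_h)$, the following theorem gives the minimax order of both distances.

\begin{theorem}\label{thm:budget}
For every $N\ge1$ there is a probing sampler with $T\le N$ such that
\[
\tv(\mathrm{law}(X),\pi_h)\le C_1N^{-s/m}\qquad\text{for all } f\in\mathcal H,\ h\in\mathcal M(f).
\]
Conversely, every sampler with $T\le N$ satisfies
\[
\sup_{f\in\mathcal H}\ \sup_{h\in\mathcal M(f)}\tv(\mathrm{law}(Y),\nu)\ge C_2N^{-s/m}.
\]
\end{theorem}
\begin{proof}
Run the procedure of Lemma \ref{lem:rej} with $\alpha=1/(4\Gamma)$, modified as follows. At step $k$ put
\[
\ell_k=\big\lfloor r^{-1}(N/(2k^2))^{1/m}\big\rfloor .
\]
If $\ell_k=0$, stop and return the first probe, drawing it if $k=1$. Otherwise carry out the step, replacing a toss of the $p(y)$-coin by a toss of the $p_{\ell_k}(y)$-coin. Such a step costs at most $N/(2k^2)$ evaluations, so $T\le N$.

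Couple the modified and the original procedure until they first differ. Given that both reach step $k$ in agreement, they differ at that step with probability at most $C(k^2/N)^{s/m}$. For $\ell_k\ge1$ this is Lemma \ref{lem:void}. For $\ell_k=0$ it holds because $k^2/N>1/(2r^m)$. Therefore
\[
\tv(\mathrm{law}(X),\pi_h)\le CN^{-s/m}\sum_{k\ge1}k^{2s/m}\,\PP(R\ge k)\le CN^{-s/m}\,\E R^{1+2s/m},
\]
and the upper bound follows from Lemma \ref{lem:rej}.

For the lower bound we average over a hypercube, as in Assouad's method \cite{Tsy}. In Lemma \ref{lem:tilt} take $f_0=1_D$ and the least $\ell$ with $\rho\le1/(4N)$. Then $a\ge N^{-s/m}/C$. Put $d_k(\theta)=\PP_{f_\theta}(Y\in D_k)-\nu(D_k)$, and let $\theta_k=0$. On $\{Y\in D_k\}$ we have $Z_k(T)\ge a/2$, so
\[
\PP_{f_{\theta^k}}(Y\in D_k)\ge(1+a/2)\,\PP_{f_\theta}(Y\in D_k).
\]
This says that $d_k(\theta^k)-(1+a/2)d_k(\theta)\ge a\nu(D_k)/2$. Hence $|d_k(\theta^k)|+|d_k(\theta)|\ge a\nu(D_k)/3$. Averaging over $\theta$ and summing over $k$, we find a $\theta$ with $\sum_k|d_k(\theta)|\ge a/6$. Under $\PP_{f_\theta}$ the law of $Y$ is then at distance at least $a/12$ from $\nu$. By Lemma \ref{lem:ideal} and the convexity of $\tv$, the supremum of this distance over $h\in\mathcal M(f_\theta)$ is also at least $a/12$.
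\end{proof}

This sampler depends on $s$ only through $r$. It therefore attains the optimal order for all $s\le r$ at once, with no bandwidth to select. The theorem concerns the law of one returned sample. It is consistent with the slower minimax rate $N^{-\beta}$ of density estimation \cite{Tsy}, because the sampler never learns $f$ accurately. The exponent $\beta$ returns when exactness is required.

\begin{theorem}\label{thm:exact}
There is a probing sampler such that, for all $f\in\mathcal H$ and $h\in\mathcal M(f)$,
\[
X\sim\pi_h\qquad\text{and}\qquad\PP_h(T>N)\le C_3N^{-\beta}\quad(N\ge1).
\]
Conversely, if a sampler is exact on $\mathcal H$, then at every interior $f_0$
\[
\sup_{h\in\mathcal M(f_0)}\E_hT^\beta=\infty,\qquad
\limsup_{N\to\infty}\ (N\log N)^\beta\sup_{h\in\mathcal M(f_0)}\PP_h(T>N)>0 .
\]
Consequently, for $\gamma>0$, an exact sampler with $\E_hT^\gamma$ bounded over all $f\in\mathcal H$ and $h\in\mathcal M(f)$ exists if and only if $\gamma<s/(2s+m)$.
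\end{theorem}
\begin{proof}
\emph{Upper bound.} We remove the bias in Lemma \ref{lem:void} with a randomized telescoping sum, as in \cite{RG}. Its terms are turned into coins by the subtraction device of \cite[Proposition 14]{NP}. Fix $y\in D$ and put
\[
\Delta_j=p_{2^j}(y)-p_{2^{j-1}}(y),\qquad w_j=C_0(1+2^s)2^{-js},
\]
so that $|\Delta_j|\le w_j$. Choose $j_0\ge0$ with $w_j\le1/4$ for $j>j_0$, and let $w=\sum_{j>j_0}w_j$.

Let $j>j_0$. A fair choice between the $p_{2^{j-1}}(y)$-coin and the complement of the $p_{2^j}(y)$-coin is a $(1-\Delta_j)/2$-coin. Apply Theorem \ref{thm:fact}(ii) with $q=2/(1+2w_j)$ and $\epsilon=w_j/(1+2w_j)$, and take the complement. This gives a $(2w_j+\Delta_j)/(1+2w_j)$-coin. Apply it again with $q=(1+2w_j)/(4w_j)$ and $\epsilon=1/4$. We obtain a $(\frac12+\frac{\Delta_j}{4w_j})$-coin. Each application takes at most $19/w_j$ tosses in expectation. By Wald's identity, a toss of the last coin takes at most $Cw_j^{-2}2^{jm}$ probes in expectation.

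Now toss the $p_{2^{j_0}}(y)$-coin with probability $1/(1+4w)$, and the $j$th new coin with probability $4w_j/(1+4w)$. The sum telescopes, and the probability of heads is exactly
\[
\frac{p(y)+2w}{1+4w}=\frac12+\frac{e^{-f(y)}}{4\Gamma(1+4w)} .
\]
With this coin Lemma \ref{lem:rej} gives a probing sampler with $X\sim\pi_h$. Given the past, the number $\tau$ of evaluations in any one step satisfies
\[
\E\min(1,\tau/N)\le\frac CN+C\sum_{j\ge1}2^{-js}\min\big(1,2^{j(2s+m)}/N\big)\le CN^{-\beta}.
\]
The last inequality follows by splitting the sum where $2^{j(2s+m)}$ passes $N$. The function $\min(1,t/N)$ is subadditive, and $\{R\ge k\}$ is determined before step $k$. Hence $\PP_h(T>N)\le\E_h\min(1,T/N)\le CN^{-\beta}\,\E R$.

\emph{Lower bound.} By Lemma \ref{lem:ideal}, applied to $\min(T,N)^\beta$ and to $\{T>N\}$, it suffices to prove both statements for the ideal run $\PP=\PP_{f_0}$. They are trivial if $\PP(T=\infty)>0$. So assume $T<\infty$ almost surely. Then $Y\sim\nu$ by (\ref{eq:sub}), and in particular $Y\in D$.

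Use Lemma \ref{lem:tilt} with $\theta=0$ and $\ell=2^j$, where $j$ is large. Let $\kappa$ be the index of the cube that contains $Y$, and put $Z=Z_\kappa(T)$. A change of measure for each value of $\kappa$, followed by (\ref{eq:sub}), gives
\[
\E e^Z=\sum_{k=1}^K\PP_{f_{\theta^k}}(T<\infty,\ Y\in D_k)\le\sum_{k=1}^K\nu(D_k)=1 .
\]
Since $e^z\ge1+z^+-\min(1,z^-)$, we get $\E\min(1,Z^-)\ge\E Z^+$. For large $j$ the event $\{T\le1/(4\rho)\}$ has probability at least $1/2$, and $Z\ge a/2$ on it. Thus
\begin{equation}\label{eq:neg}
\E\min(1,Z^-)\ge a/4 .
\end{equation}

We show that $Z^-$ can only be large on long runs. For $u\ge0$, the inequality $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, gives $\E e^{-u(\varphi_k(Q_1)-\bar\varphi_k)}\le e^{u^2\rho/2}$. By Chernoff's bound, for $\zeta>0$,
\[
\PP\Big(\sum_{i\le t}(\varphi_k(Q_i)-\bar\varphi_k)<-\sqrt{2\rho t\zeta}\Big)\le e^{-\zeta}.
\]
Take $\zeta=\log(8K/(a^3\rho))$, which is at least $1$ for large $j$. The union of these events over $k\le K$ and $t\le1/(a^2\rho)$ has probability at most $a/8$. Put $N_j=1/(a^2\rho\zeta)$. Outside the union, if $T\le1/(a^2\rho)$, then (\ref{eq:llr}) yields
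\[
Z^-\le a\sqrt{2\rho T\zeta}+a^2\rho T\le3\sqrt{T/N_j}.
\]
If instead $T>1/(a^2\rho)$, then $T/N_j\ge1$. In both cases $\min(1,Z^-)\le3\min(1,\sqrt{T/N_j})$. Up to constant factors, $\zeta$ is $j$ and $N_j$ is $2^{j(2s+m)}/j$. So (\ref{eq:neg}) gives, for all $j\ge j_1$ with $j_1$ large,
\begin{equation}\label{eq:key}
\E\min\big(1,\sqrt{T/N_j}\big)\ge\frac a{24}\ge\frac{(jN_j)^{-\beta}}C .
\end{equation}

We have $N_{j+1}/N_j\to2^{2s+m}>2$, so we may assume $N_{j+1}\ge2N_j$ for $j\ge j_1$. As $0<\beta<1/2$, summing two geometric series shows that $\sum_{j\ge j_1}N_j^\beta\min(1,\sqrt{t/N_j})\le Ct^\beta$ for all $t>0$. With (\ref{eq:key}) this gives
\[
C\,\E T^\beta\ge\sum_{j\ge j_1}j^{-\beta}=\infty .
\]
Finally, suppose that $\PP(T>t)=o((t\log t)^{-\beta})$. Since $\beta<1/2$, it would follow that
\[
\E\min\big(1,\sqrt{T/N}\big)=\int_0^N\frac{\PP(T>t)}{2\sqrt{tN}}\dd t=o\big((N\log N)^{-\beta}\big).
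\]
This contradicts (\ref{eq:key}), because $\log N_j$ is of order $j$.
\end{proof}

For finitely many outputs, the optimal mean cost of one exact sample is the finite number $\sum_{g(y)>0}g(y)/f(y)$ \cite[Theorem 6]{JADK}. For continuous outputs, Theorem \ref{thm:exact} shows that an exact probing sampler has $\E\sqrt T=\infty$ at every interior density, however large $s$ is.

\section{An Application: Stochastic Differential Equations}
The application in \cite{MED} uses a probing term that can be computed in closed form, and it truncates the input to a box. We consider a problem in which the probing term is unknown. Take the Euler scheme for $\mathrm{d}Z_t=b(Z_t,t)\dd t+\sigma(Z_t,t)\dd B_t$ on $[0,1]$, with $\Delta t=1/n$ and $t_i=i\Delta t$:
\[
Z_0=0,\qquad Z_{i+1}=Z_i+b(Z_i,t_i)\Delta t+\sigma(Z_i,t_i)\Delta B_i,\qquad0\le i<n .
\]
The input is $x=(\Delta B_0,\dots,\Delta B_{n-1})$, the reference law $\mu$ is that of the Brownian increments, and $h(x)=Z_n$. Then (\ref{eq:pi}) gives $Z_n$ the density $g$ and preserves the conditional law of the path given $Z_n$.

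Suppose the coefficients are hidden in a simulator. We know only that they are Borel and that $|\sigma|\ge\sigma_0>0$. Given $Z_{n-1}$, the variable $Z_n$ is Gaussian with variance at least $\sigma_0^2\Delta t$. So $f$ is a mixture of such Gaussian densities. It is therefore positive, and
\[
\sup_y|f^{(k)}(y)|\le A_k(\sigma_0^2\Delta t)^{-(k+1)/2},\qquad k\ge0,
\]
where $A_k$ is the largest absolute value of the $k$th derivative of the standard normal density. The case $k=1$ is a known modulus of continuity. By Corollary \ref{cor:ex}(ii), for every density $g$ on $\R$ we can sample these paths exactly, using only runs of the simulator and without truncating the increments.

Suppose in addition that $|b|,|\sigma|\le\sigma_1$ for a known $\sigma_1$, and that $g$ is bounded and supported in $[0,1]$. The conditional mean of $Z_n$ has expected absolute value at most $2\sigma_1$, so it lies in $[-4\sigma_1,4\sigma_1]$ with probability at least $1/2$. Hence
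\[
f(y)\ge\frac1{2\sigma_1\sqrt{2\pi\Delta t}}\exp\Big(-\frac{(4\sigma_1+1)^2}{2\sigma_0^2\Delta t}\Big),\qquad0\le y\le1 .
\]
Thus $f\in\mathcal H$ for every $s$, with known $c$ and $L$. For any chosen $s$, Theorem \ref{thm:budget} gives a path whose law has error $O(N^{-s})$ after $N$ runs. Theorem \ref{thm:exact} gives an exact path with $\PP(T>N)=O(N^{-s/(2s+1)})$. The constants depend on $s$, $\sigma_0$, $\sigma_1$, $G$ and $\Delta t$, and exactness refers to the discretized equation.

\section{Conclusion}
The input law of \cite{MED} can be sampled exactly without knowledge of the probing term. On a convex class, the information needed is precisely the semicontinuity condition of Theorem \ref{thm:main}. On H\"older classes we found the minimax error $N^{-s/m}$ for a fixed budget and the critical moment $s/(2s+m)$ for the cost of exactness. Since exact samplers have infinite mean cost in the worst case, the fixed budget sampler is the more natural one for computation.

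These results have some limits. The sampler of Theorem \ref{thm:main} rests on a measurable selection and is not claimed to be computationally efficient. The two tail bounds in Theorem \ref{thm:exact} differ by a factor $(\log N)^\beta$, although the moment threshold is exact. The lower bounds allow irregular maps $h$, so they do not cover algorithms that are given bounds on the derivatives of $h$. Finally, we have measured the cost of one sample, whereas a density estimate can be reused. We leave open the optimal joint cost of many samples.

\end{document}
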